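# Tight Bounds for Shortening Causal Queries in Time Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the identifiability of a causal effect in a time series graph depends on the timing of treatments and outcomes. Jahn, Karnik and Schulman showed that an unidentifiable effect stays unidentifiable when the past, or the gap between all treatments and all outcomes, is suitably shortened to bounded length. We extend this to every stretch of time on which the query does not change, including pauses between treatments and sustained treatments. We also prove the converse: an identifiable effect can be shortened so that it stays identifiable. For $w$ variables per time step and maximum lag $L$, the length required is $2^{\Theta(Lw)}$ for unidentifiable effects and $2^{\Theta(L^2w^2)}$ for identifiable ones. The lower bounds hold for every $L$ once $w$ exceeds an absolute constant. The upper bounds also allow entire series to be hidden.

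## 1 Introduction

In a longitudinal study, treatments may be repeated or maintained, and outcomes may be recorded on many occasions. When there are latent confounders, the timing of these events can determine whether an effect is identifiable from observational data. For one fixed timing, the Causal ID algorithm settles the question (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). There are, however, infinitely many timings, and they involve arbitrarily long segments of the causal graph.

Time-invariance of the graph gives a way to control this. Blondel et al. (2017) study identification in dynamic causal networks, Gerhardus et al. (2023) compute finite latent projections of infinite time series graphs, and Reiter (2026) considers temporally incomplete observations. The closest work is that of Jahn et al. (2025). For a graph of width $w$ and latency $L$, put $N=Lw$ and $C=L\,2^N(N+1)^{2N+2}$. Their main theorem says that $C$ layers of the past suffice to decide identifiability. It also says that the outcomes of an unidentifiable effect can be moved to within $C$ layers of the treatments, keeping the effect unidentifiable. Two questions are left open.

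1. *Other stretches of time.* That theorem does not shorten the pause between two treatments, the interval between two outcome measurements, or the duration of a sustained treatment. A query with any of these features can still span an unbounded segment.

2. *The other direction.* Shortening a gap may turn an identifiable effect into an unidentifiable one. If every spacing up to $C$ fails, that theorem does not say whether a longer spacing succeeds, or how far one has to search.

We answer both. Write a query as a word whose $t$-th letter records which variables at time $t$ are treatments and which are outcomes. A stretch of $g$ layers on which the query does not change is then a run $a^g$ of a single letter.

**Theorem 1.** *Let $\mathcal G$ be a periodic causal graph of width $w$ and latency $L\ge1$, and let $N=Lw$. There are constants*
$$C_0=L(2\cdot10^N+2),\qquad C_1=L\cdot 2^{N^2+O(N\log N)},$$
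*depending only on $w$ and $L$, such that the following hold for all words $u,v$, all letters $a$ and all $g\ge 0$.*

1. *If $ua^gv$ is unidentifiable, then $ua^{g'}v$ is unidentifiable for some $g'\le\min(g,C_0)$.*
2. *If $ua^gv$ is identifiable, then $ua^{g'}v$ is identifiable for some $g'\le\min(g,C_1)$.*

*Both bounds are optimal up to a constant factor in the exponent.*

Both statements of Jahn et al. are cases of part 1 in which $a$ is blank. For the past, $u$ is empty. For the gap, $u$ contains the treatments and $v$ the outcomes.

Our main contribution is part 2 together with its matching lower bound. Unidentifiability has a witness, a hedge, which can be cut. In part 2 we must instead exclude all hedges at the new length. Doing this by determinizing an automaton for hedges gives a doubly exponential bound, and we show that a period valid for all queries can indeed be doubly exponential. We therefore construct a much smaller modulus that depends on the query.

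## 2 Preliminaries

All graphs are acyclic directed mixed graphs. Throughout, *connected* and *component* refer to the bidirected edges within a set of vertices, so components are C-components. The model is that of Jahn et al. (2025). In particular, the graph is time-invariant but the mechanisms need not be.

**Definition 2 (periodic causal graph).** A periodic causal graph $\mathcal G$ of width $w$ has vertices $X_{i,t}$ with row $0\le i<w$ and layer $t\in\mathbb N$. Its edges are invariant under time shifts, and no directed edge leads to an earlier layer. It has latency $L$ if the layers of adjacent vertices differ by at most $L$. We write $\mathcal G^{\mathbb Z}$ for its periodic continuation to all $t\in\mathbb Z$.

For a vertex set $K$, let $K[s,t]$ be its part in layers $s$ to $t$, and let $K+\Delta$ be its shift by $\Delta$ layers. The *slice* $K(t)$ is the set of rows it occupies in layer $t$. A set in $\mathcal G^{\mathbb Z}$ is *$p$-periodic* if $K+p=K$.

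**Definition 3 (query).** A letter labels each of the $w$ rows as treatment, outcome or blank. The all-blank letter is $\circ$. A query is a word of $T$ letters. It labels layers $0,\dots,T-1$ and so defines disjoint sets $\mathbf X$ of treatments and $\mathbf Y$ of outcomes. It is identifiable if $P(\mathbf Y\mid\operatorname{do}\mathbf X)$ is identifiable in $\mathcal G$. We let $D$ be the set of vertices with a directed path to $\mathbf Y$, possibly of length zero, that avoids $\mathbf X$.

**Definition 4 (hedge).** A hedge consists of connected sets $F'\subseteq F$ and a set $R\subseteq F'\cap D$ with two properties. First, $F$ meets $\mathbf X$ and $F'$ does not. Second, every vertex of $F$ has a directed path to $R$ inside $F$, and every vertex of $F'$ has one inside $F'$.

**Lemma 5 (Shpitser and Pearl, 2006; see Shpitser, 2023, Proposition 1).** *A query is unidentifiable if and only if it has a hedge.*

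Hedges consist of ancestors of $\mathbf Y$, so appending blank letters does not affect identifiability. We use two reformulations of the criterion.

**Definition 6 (certificate, extension).** A *certificate* is a triple $(B,F',F)$ of vertex sets in the labelled layers such that:

- (C1) $B\cap\mathbf X=\emptyset$, and every vertex of $B\setminus\mathbf Y$ has a child in $B$;
- (C2) $F'\subseteq B\cap F$, every vertex of $F\setminus F'$ has a child in $F$, and $F\cap\mathbf X\ne\emptyset$;
- (C3) $F$ and $F'$ are connected.

An *extension* of a connected set $S$ is a finite connected set $F\supsetneq S$ in $\mathcal G$ such that every vertex of $F\setminus S$ has a child in $F$.

By acyclicity, (C2) forces $F'\ne\emptyset$.

**Lemma 7.** *A query is unidentifiable if and only if it has a certificate, and also if and only if some component of $D$ has an extension.*

*Proof.* A hedge gives the certificate $(D,F',F)$. Given a certificate, (C1) implies $B\subseteq D$. If $S$ is the component of $D$ containing $F'$, then $S\cup F$ is an extension of $S$. Finally, let $F$ be an extension of a component $S$ of $D$. It meets $\mathbf X$, since otherwise it would be a larger connected subset of $D$. Hence it forms a hedge with $F'=R=S$. ∎

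## 3 Results

The upper bounds in Theorem 1 come from two statements about latency one. Put
$$M=8\cdot6^N(N+1)^{2N}.$$

**Proposition 8.** *Let $\mathcal G$ have width $N$ and latency $1$. If $ua^gv$ is unidentifiable and $g>2\cdot10^N$, then $ua^{g'}v$ is unidentifiable for some $g'<g$.*

**Proposition 9.** *Let $\mathcal G$ have width $N$ and latency $1$. If $ua^gv$ is identifiable and $g\ge M^2$, then there is a positive integer*
$$m\le (N!)^2\,2^{N^2+N}$$
*such that $ua^hv$ is identifiable for every $h\ge M^2$ with $h\equiv g\pmod m$.*

For latency $L$, we follow Jahn et al. and merge every $L$ consecutive layers, which gives width $N$ and latency $1$. We may assume $g>2L$. Move fewer than $L$ copies of $a$ into each of $u$ and $v$, and pad $v$ with blanks, so that all three parts have length divisible by $L$. The propositions now give the upper bounds in Theorem 1, with
$$C_1=L\big(M^2+(N!)^2\,2^{N^2+N}+2\big).$$

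These bounds do not depend on $u$ or $v$, so they can be applied to all runs in turn, keeping one letter of each. This makes the search over timings finite.

**Corollary 10.** *Every query $a_1^{g_1}\cdots a_k^{g_k}$ with all $g_i\ge1$ has the same identifiability status as some query $a_1^{g_1'}\cdots a_k^{g_k'}$ with $1\le g_i'\le\min(g_i,C_1+1)$. Hence running the Causal ID algorithm on segments of at most $k(C_1+1)$ layers decides whether some choice of durations is identifiable, and whether every choice is.*

A hidden autoregressive series can confound observations that are arbitrarily far apart. The graph on the observed variables then has no finite latency, but our bounds still apply.

**Corollary 11.** *The upper bounds in Theorem 1 remain valid when some rows of $\mathcal G$ are hidden, where $w$ counts all rows and the hidden rows are blank in every letter.*

The next theorem gives the optimality claimed in Theorem 1. Its parameter $n$ is at least $Lw/2186$.

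**Theorem 12.** *Let $L\ge1$ and $w\ge1093$, and suppose that $n=L\lfloor w/1093\rfloor$ is sufficiently large. Each of the following holds in some periodic causal graph of width $w$ and latency $L$.*

1. *For some $u,a,v$, the least $g$ for which $ua^gv$ is identifiable exists and is at least $2^{n(n-1)}$. One can require either that $a=\circ$ or that there is only one outcome variable.*
2. *For some $u,v$, the least $g$ for which $u\circ^gv$ is unidentifiable exists and is at least $2^n-1$.*
3. *For each $2\le m\le2^n$ there are $u,v$ such that the status of $u\circ^gv$ has least eventual period $Lm$ in $g$.*

By part 3, a period common to all queries on that graph is a multiple of $\operatorname{lcm}(1,\dots,2^n)=2^{2^{\Omega(N)}}$. The modulus in Proposition 9 must therefore depend on the query.

## 4 Proofs

In Sections 4.1–4.3, $\mathcal G$ has width $N$ and latency $1$.

### 4.1 Cutting certificates to show Proposition 8

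We use the cutting operation of Jahn et al. To choose where to cut, we replace their pigeonhole argument by the rank bound for connectivity of Cygan et al. (2011) and Bodlaender et al. (2015).

*Proof of Proposition 8.* Fix a certificate $(B,F',F)$. The *type* of a layer $t$ of the run consists of $B(t)$, $F'(t)$, $F(t)$ and one bit recording whether $F[0,t]$ meets $\mathbf X$.

Let $s<t$ have the same type. Delete layers $s+1,\dots,t$ and shift all later layers back by $t-s$. The new triple satisfies (C1) and (C2) for the shorter query. Indeed, layer $s$ finds its children as layer $t$ did, and the bit ensures that a vertex of $F\cap\mathbf X$ survives.

Fix a type with $F(t)=A$ and $F'(t)=A'$, and suppose $A\ne\emptyset$. For layers $s,t$ of this type, let $\lambda_s$ and $\rho_t$ be the partitions of $A$ induced by the components of $F[0,s]$ and of $F[t,\infty)$. Set $J(s,t)=1$ if their join has one block, and $J(s,t)=0$ otherwise. Every component of either part meets its boundary layer. So for $s\le t$, we have $J(s,t)=1$ exactly when the cut leaves $F$ connected.

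Consider two-colourings of $A$ with the colour of one element prescribed. The number that are constant on the blocks of both partitions is $2^{b-1}$, where $b$ is the number of blocks of the join. This number is odd exactly when $J(s,t)=1$. Hence, over $\mathbb F_2$, the matrix $J$ consists of inner products of vectors indexed by colourings, and it has rank at most $2^{|A|}$.

If $A=\emptyset$, let $J$ be the all-ones matrix. In this case a cut keeps, shifts or deletes the whole set, and (C2) excludes deletion. Define $J'$ in the same way for $F'$.

The entrywise product of $J$ and $J'$ has rank at most $2^{|A|+|A'|}$ and ones on its diagonal. If no cut gives a certificate, this product is triangular, so at most $2^{|A|+|A'|}$ layers have this type. Now sum over types. A row contributes $2$ if it is outside $F$, $2\cdot2$ if it is in $F\setminus F'$, and $4$ if it is in $F'$. This gives $g\le2\cdot10^N$, a contradiction. ∎

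We also need eventual periodicity. The *trace* of a set $F$ at $t$ is the slice $F(t)$, partitioned by the components of $F[0,t]$. This is the left-connectivity partition of Jahn et al., and it takes at most $(N+1)^N$ values. The trace at $t$ and the slice at $t+1$ determine the trace at $t+1$.

A nonempty finite set is connected if and only if its last nonempty trace has one block and every block of every earlier trace has a bidirected edge to the next slice. In particular, if a connected set has equal nonempty traces at $s<t$, then repeating layers $s+1,\dots,t$ keeps it connected.

**Lemma 13.** *The status of $ua^hv$ is a periodic function of $h$ for $h\ge M^2$.*

*Proof.* A nondeterministic automaton can read the query and guess a certificate layer by layer. It stores the last letter, the slice of $B$, the traces of $F$ and $F'$, and whether each of $F$, $F'$ and $F\cap\mathbf X$ has been encountered. This suffices to check (C1)–(C3), and it takes at most $M$ states. The powers of any $M\times M$ Boolean matrix are periodic from exponent $(M-1)^2+1$ onward (Schwarz, 1970). Apply this to the transition matrix of $a$. ∎

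### 4.2 Bounding the common period of nested sets

The proof of Proposition 9 will produce a decreasing chain of periodic subsets of $\mathcal G^{\mathbb Z}$. Multiplying their periods would cost too much. Here we show that the whole chain costs only a factor $2^N$.

**Lemma 14.** *A $p$-periodic set $P$ has at most $N$ infinite components. Each of them is $N!\,p$-periodic and meets every layer. Moreover, there is a $d\ge1$ such that every finite component spans at most $d$ layers, and any two vertices of one component, in layers $s\le t$, are joined inside $P[s-d,t+d]$.*

*Proof.* An infinite component meets all sufficiently late or all sufficiently early layers, so there are finitely many. The shift by $p$ permutes them. Each is therefore periodic and meets every layer. Hence there are at most $N$, and the shift by $N!\,p$ fixes each one.

Up to shifts by multiples of $p$, there are finitely many finite components, and finitely many pairs of vertices of one component in equal or adjacent layers. Fix a joining path for each such pair. Concatenating shifts of these paths gives the last claim. ∎

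Fix a $q$-periodic set $Z$.

**Definition 15 (closed and supported sets).** A finite set $W$ is *attached* to $K$ if every vertex of $W\setminus K$ has a child in $W\cup K$ and a bidirected path to $K$ inside $W\cup K$. The *closure* $\operatorname{cl}K$ is the union of $K$ and all finite sets attached to it. We call $K$ *closed* if $\operatorname{cl}K=K$.

A set $P$ is *supported* if $Z\subseteq P$, every vertex of $P\setminus Z$ has a child in $P$, and all components of $P$ are infinite.

The closure is a version, for infinite graphs, of the hedge hull of Akbari et al. (2022). It is monotone and commutes with shifts. Also, $\operatorname{cl}K$ is closed. Indeed, a set attached to $\operatorname{cl}K$ uses finitely many of its vertices, and adding attached sets that contain these vertices gives a set attached to $K$. Unions, closures and shifts by multiples of $q$ all preserve the property of being supported.

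**Lemma 16.** *Let $Q$ be supported and let $P\supseteq Z$ be closed. If $Q(s)\subseteq P(s)$ and $Q(t)\subseteq P(t)$ for some $s<t$, then $Q[s,t]\subseteq P$.*

*Proof.* A vertex of $Q[s,t]\setminus P$ lies strictly between the two layers and outside $Z$, so it has a child in $Q[s,t]$. Its component in $Q$ is infinite, so it has a bidirected path inside $Q[s,t]$ to layer $s$ or $t$, and hence to $P$. Thus $Q[s,t]$ is attached to $P$. ∎

**Lemma 17.** *Let $P_1\supseteq\dots\supseteq P_k$ be periodic, closed and supported. The least positive multiple $p$ of $q$ that is a period of all of them satisfies $p\le2^Nq$.*

*Proof.* Let $x_i(t)$ be the number of sets $P_j$ containing $X_{i,t}$. For $\delta\in q\mathbb Z$ define
$$\nu_t(\delta)=\max\Big\{0,\ \max_i\big(x_i(t)-x_i(t+\delta)\big)\Big\}.$$
Suppose $\nu_t(\delta)=c$. For $1\le j\le k-c$, the inclusion $P_{j+c}+\delta\subseteq P_j$ holds in layer $t+\delta$, and hence in all layers of $t+\delta+p\mathbb Z$. By Lemma 16 it holds everywhere. So $\nu_{t'}(\delta)\le c$ for every $t'$, and $\nu=\nu_t$ does not depend on $t$.

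It follows that $\nu$ is a subadditive function on the finite group $\Gamma=q\mathbb Z/p\mathbb Z$. If $\nu(\delta)=0$, then $x_i(t)\le x_i(t+\delta)$ for all $i$ and $t$, and periodicity forces equality. Thus $\nu$ vanishes only at $0\in\Gamma$.

The rest of the proof adapts the extreme-pair coding that Lemmens and Scheutzow (2005) used for periodic orbits of nonexpansive maps. Call $e\in\Gamma$ *extreme* if $\nu(e+b)<\nu(e)+\nu(b)$ for all $b\ne0$. For $t\in\Gamma$ put
$$I(t)=\{i:\ x_i(t)-x_i(t+e)=\nu(e)\text{ for some extreme }e\}.$$
It suffices to show that $I$ is injective.

Let $s\ne t$ and $\delta=t-s$. Among all $e$ with $\nu(e)=\nu(\delta)+\nu(e-\delta)$, which include $e=\delta$, choose one with $\nu(e)$ maximal. This $e$ is extreme. Otherwise some $b\ne0$ satisfies
$$\nu(e+b)=\nu(\delta)+\nu(e-\delta)+\nu(b)\ge\nu(\delta)+\nu(e+b-\delta)\ge\nu(e+b),$$
and $e+b$ would be a better choice.

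Since $\nu(e)>0$, some row $i$ has $x_i(s)-x_i(s+e)=\nu(e)$, so $i\in I(s)$. The inequalities $x_i(s)-x_i(t)\le\nu(\delta)$ and $x_i(t)-x_i(s+e)\le\nu(e-\delta)$ must then both be equalities. If $i$ also belonged to $I(t)$, through an extreme $e'$, we would get
$$\nu(e'+\delta)\ge x_i(s)-x_i(t+e')=\nu(\delta)+\nu(e').$$
This is impossible because $e'$ is extreme. Hence $I(s)\ne I(t)$. ∎

### 4.3 Gluing extensions to show Proposition 9

At most $N$ components of $D$ cross a long run. For each of them we find a modulus such that extensions at large lengths congruent to $g$ could be glued into an extension at an identifiable length. Lemma 13 lets us work with arbitrarily large lengths, so the auxiliary constants below need no estimates.

Consider finite sets $K_h$, indexed by all large $h$ in one residue class modulo $\pi$. We call them a *$\pi$-family* with *bulk* $K^\infty$ and *margin* $c$ if:

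- $K^\infty$ is $\pi$-periodic and $K_h[c,h-c]=K^\infty[c,h-c]$;
- neither $K_h[0,c]$ nor $K_h[h-c,\infty)-h$ depends on $h$.

Any larger number is also a margin. For indices $h\le H$,
$$K_H\text{ agrees with }K_h\text{ up to layer }h-c,\text{ and with }K_h+(H-h)\text{ from layer }c+H-h\text{ on.}\tag{1}$$

**Step 1: the components of $D$.** Let $D_h$ be the set $D$ for $ua^hv$. Each slice of $D_h$ is determined by the letter of its layer and the next slice. Reading the run backwards therefore iterates a single map on $2^N$ slices, from a starting value that is independent of $h$. So for some $q_0\le2^N$, the sets $D_h$ with $h\equiv g\pmod{q_0}$ form a $q_0$-family. Let $D^\infty$ be its bulk and put $q=N!\,q_0$.

Let $\Pi$ be a common multiple of $N!\,q\,M!$ and the period in Lemma 13. Then
$$ua^Hv\text{ is identifiable for all }H\ge g\text{ with }H\equiv g\pmod\Pi.\tag{2}$$

From now on, all lengths are large and congruent to $g$ modulo $q$. Apply Lemma 14 to $D^\infty$, and let $c$ exceed a margin of the family by more than $d$. For each infinite component $U$ of $D^\infty$, the set $U[c,h-c]$ lies in one component of $D_h$. Call these components of $D_h$ *long*. Each finite component of $D^\infty$ that meets layers $[c,h-c]$ is itself a component of $D_h$.

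Delete the latter components from $D_h$, and contract each $U[c,h-c]$ to a point. Since every $U$ is $q$-periodic, the resulting bidirected graph does not depend on $h$, once the vertices beyond layer $h-c$ are shifted by $-h$. This has two consequences.

- The long components form at most $N$ different $q$-families.
- If $S$ is any other component of $D_h$ and $H\ge h$, then $S$ or $S+(H-h)$ is a component of $D_H$.

Extensions can be shifted forward in time, so by (2) and Lemma 7 only long components can have extensions.

Fix a family $(S_h)$ of long components, and use its bulk as the set $Z$ of Section 4.2. Call a residue $r$ modulo $\Pi$, with $r\equiv g\pmod q$, *bad* if $S_h$ has an extension for infinitely many $h\equiv r\pmod\Pi$.

**Claim.** *There is a positive multiple $p\le2^Nq$ of $q$ such that no bad residue is congruent to $g$ modulo $N!\,p$.*

For any such $p$, the number $N!\,p$ divides $\Pi$, because $2^N\le M$.

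The claim implies Proposition 9. Take one value $p_S$ for each long family and set
$$m=N!\,q\prod_S(p_S/q)\le(N!)^2\,2^{N+N^2}.$$
For large $h\equiv g\pmod m$, no component of $D_h$ has an extension, so $ua^hv$ is identifiable. For $h\ge M^2$, adding multiples of $m\Pi$ does not change the status, so the conclusion holds for all $h\ge M^2$ in this class. It remains to prove the claim.

**Step 2: periodic extensions.** Let $r$ be bad, and take an extension of $S_h$ for a very large $h\equiv r\pmod\Pi$. Among $M+1$ consecutive multiples of $q$ in the middle of the run, two layers $s<t$ carry the same trace of this extension.

Inserting $k$ further copies of layers $s+1,\dots,t$ gives an extension of $S_{h+k(t-s)}$. Connectivity is preserved by the observation before Lemma 13. The child condition is preserved because every pair of consecutive layers is a copy of an old pair. Since $t-s$ divides $\Pi$, we obtain a $\Pi$-family $(F^r_h)$ of extensions. Fix one such family for each bad $r$, and let $Q_r$ be its bulk.

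The set $Q_r$ is supported. It contains $Z$ and inherits the child condition. A finite component of $Q_r$ would give a component of bounded size in the connected set $F^r_h$ for all large $h$, which is impossible.

Define $Q_r'=Q_r+(g-r)$, which is also supported. This is the position of the bulk after the right end of $F_h^r$ has been moved to a length congruent to $g$ modulo $\Pi$.

**Step 3: matching the two ends.** Start with $p_0=q$. Given $p_j$, let $\mathcal R_j$ be the set of bad residues congruent to $g$ modulo $N!\,p_j$. If it is empty, stop. Otherwise put
$$P_{j+1}=\operatorname{cl}\bigcup_{r\in\mathcal R_j}Q_r\quad(j\text{ even}),\qquad P_{j+1}=\operatorname{cl}\bigcup_{r\in\mathcal R_j}Q'_r\quad(j\text{ odd}).$$
Let $p_{j+1}$ be the least positive multiple of $q$ that is a period of $P_1,\dots,P_{j+1}$.

We have $p_j\mid p_{j+1}$, so $\mathcal R_{j+1}\subseteq\mathcal R_j$. For $r\in\mathcal R_{j+1}$, the sets $Q_r$ and $Q_r'$ differ by a shift that fixes $P_{j+1}$. One of them lies in $P_{j+1}$, so both do. Hence $P_{j+2}\subseteq P_{j+1}$. Inductively, Lemma 17 gives $p_j\le2^Nq$ at every stage. If the procedure stops, the claim follows.

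Suppose it never stops. Then $p_j$ and $\mathcal R_j$ are eventually constant, and so is the decreasing sequence of $\Pi$-periodic sets $P_j$. We obtain a number $p$, a $p$-periodic set $P$, and a nonempty set $\mathcal R$ of bad residues congruent to $g$ modulo $N!\,p$, such that
$$P=\operatorname{cl}Q=\operatorname{cl}Q',\qquad\text{where }Q=\bigcup_{r\in\mathcal R}Q_r,\quad Q'=\bigcup_{r\in\mathcal R}Q'_r.$$

**Step 4: gluing.** Choose $c$ anew as a common margin of $(S_h)$ and all the $(F^r_h)$. Choose $d$ as in Lemma 14 for $P$. Enlarge $d$ so that each vertex of $P$ in layer $t$ lies in a subset of $P[t-d,t+d]$ attached to $Q[t-d,t+d]$, and also in one attached to $Q'[t-d,t+d]$. This is possible by $\Pi$-periodicity.

Put $e=c+2d$. For each $r\in\mathcal R$ fix an index $h_r\ge2e$ of its family. Then take $H\equiv g\pmod\Pi$ much larger than $g$ and all the $h_r$. Split each extension at layer $e$ and pull the two halves apart:
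$$A_r=F^r_{h_r}[0,e],\qquad B_r=F^r_{h_r}[e,\infty)+(H-h_r).$$
The set $A_r$ agrees with $Q_r$ on layers $[c,e]$, and $B_r$ agrees with $Q_r'$ on layers $[H-e,H-c]$. Let
$$K=Q[c,\,H/2+d]\ \cup\ Q'[H/2-d,\,H-c].$$
By the choice of $d$, there is a set $W$ attached to $K$ with
$$P[c+d,H-c-d]\subseteq W\subseteq P[c,H-c].$$
We show that
$$F=K\cup W\cup\bigcup_{r\in\mathcal R}(A_r\cup B_r)$$
is an extension of $S_H$.

*Containment.* By (1), a vertex of $A_r$ or $B_r$ lies in $S_H$ exactly when its original lies in $S_{h_r}$. So these sets contain the two ends of $S_H$ and at least one vertex outside $S_H$. The middle part $Z[c,H-c]$ lies in $K$. Thus $F\supsetneq S_H$.

*Children.* A vertex of $A_r\setminus S_H$ has a child in $A_r$ or in layer $e+1$ of $Q_r$, which lies in $K$. A vertex of $B_r\setminus S_H$ has a child in $B_r$. A vertex of $K\setminus Z$ either has a child in $K\cup W$, because $Q$ and $Q'$ are supported, or lies in layer $H-c$ and hence in some $B_r$. Vertices of $W\setminus K$ have children in $F$ because $W$ is attached to $K$.

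*Connectivity.* Since $W\supseteq P[e-d,H-e+d]$, Lemma 14 shows that
$$\text{any two vertices of one component of }P\text{ in layers }[e,H-e]\text{ are joined in }F.\tag{3}$$
A vertex $V$ in layer $e$ of $F^r_{h_r}$ has the two copies $V\in A_r$ and $V+(H-h_r)\in B_r$. All components of $P$ are infinite, and $N!\,p$ divides $H-h_r$. By Lemma 14 the two copies lie in one component of $P$, so by (3) they are joined in $F$. The set $F^r_{h_r}$ is connected, and each of its edges survives in $A_r$ or $B_r$. Hence $A_r\cup B_r$ lies in one component of $F$. It meets $S_H$, so this is the component containing $S_H$.

Next take a vertex of $Q_r[c,H/2+d]$ outside $A_r$. Its component in $Q_r$ is infinite, so by Lemma 14 it meets layer $e$, in a vertex of $A_r$. By (3), the two vertices are joined in $F$. The same argument with layer $H-e$ joins $Q'_r[H/2-d,H-c]$ to $B_r$. Finally, every vertex of $W$ is joined to $K$. So $F$ is connected.

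By Lemma 7, $ua^Hv$ is unidentifiable, which contradicts (2). This proves the claim and Proposition 9. ∎

### 4.4 Exposing hidden series to show Corollary 11

Identifiability with hidden variables is determined by the latent projection (Richardson et al., 2023). For an observed vertex $V$, let $\widehat V$ consist of $V$ and all hidden vertices with a directed path to $V$ through hidden vertices only. For distinct $U$ and $V$, the projection has $U\to V$ when $U$ has a child in $\widehat V$. It has $U\leftrightarrow V$ when $\widehat U$ and $\widehat V$ intersect or are joined by a bidirected edge.

Form $\mathcal G^+$ by adding a bidirected edge parallel to each directed edge with a hidden tail, and declare all vertices observed. This preserves periodicity, width and latency. It suffices to show that $\mathcal G^+$ and the projection have certificates for the same queries. Let $D^+$ be the set $D$ computed in $\mathcal G^+$. Its observed part is the set $D$ of the projection.

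Given a certificate in the projection, replace each vertex $V$ of $F$ and $F'$ by $\widehat V$, which is connected in $\mathcal G^+$. With $B=D^+$, this is a certificate in $\mathcal G^+$.

Conversely, let $F$ be an extension of a component $S$ of $D^+$. A hidden vertex of $S$ has a child in $D^+$, and the added edge puts this child in $S$. Following children, we can assign to every $V\in F$ an observed vertex $o(V)\in F$ with $V\in\widehat{o(V)}$, in such a way that $o(S)\subseteq S$. Bidirected neighbours are sent to equal vertices or to bidirected neighbours in the projection. If an observed $U$ has the child $V$, then $U\to o(V)$ in the projection. Also $F$ meets $\mathbf X$, as in the proof of Lemma 7. Hence $(D,o(S),o(F))$ is a certificate in the projection. ∎

### 4.5 Building counters to show Theorem 12

We make $n$ components of $D$ share a single $n$-bit counter. Each component loads its own modulus, and identifiability requires all $n$ resulting congruences to hold at once. The use of coprime cycles is familiar from unary automata (Stockmeyer and Meyer, 1973).

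**Lemma 18.** *There are a set $\Lambda$ of $32$ symbols, some of them marked, and a map $f:\Lambda^2\to\Lambda$ with the following property. For all $n\ge2$, all $1\le m\le2^n$ and all residues $c$ modulo $m$, there are $\eta_0,\dots,\eta_{n-1}$ such that, in the sequence continued by $\eta_i=f(\eta_{i-1},\eta_{i-n})$, the symbol $\eta_i$ is marked exactly when $\lfloor i/n\rfloor\equiv c\pmod m$.*

*Proof.* A symbol consists of five bits $(\phi,\mu,\kappa,\zeta,\rho)$, and it is marked if $\rho=1$. Divide the sequence into blocks of length $n$. The bit $\phi$ flags the first position of a block. The $\mu$-bits spell $m-1$ and the $\kappa$-bits spell a counter, least significant bit first. The bit $\zeta$ says that all earlier $\kappa$-bits of the block vanish.

Define $f(\beta,\gamma)$ as follows, where $z=\zeta(\beta)\wedge\neg\kappa(\beta)$.

- Copy $\phi$ and $\mu$ from $\gamma$.
- If $\phi=1$, set $(\zeta,\rho)=(1,z)$. Otherwise set $(\zeta,\rho)=(z,\rho(\beta))$.
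- If $\rho=1$, set $\kappa=\mu$. Otherwise set $\kappa=\kappa(\gamma)\oplus\zeta(\gamma)$.

A block with counter $0$ is followed by a marked block with counter $m-1$. A block with a positive counter is followed by an unmarked block whose counter is smaller by one. Start with counter $(c-1)\bmod m$, and mark the first block exactly when this equals $m-1$. ∎

**The graph.** There are rows $R,E,K,B$ and rows $I^\alpha,O^\alpha,A^{\beta\gamma}$ for $\alpha,\beta,\gamma\in\Lambda$, making $1092$ rows in total. The rows $I$, $O$ and $A$ serve as inputs, OR gates and AND gates. For all $t,\alpha,\beta,\gamma$, the directed edges are
$$R_t\to R_{t+n},\qquad B_t\to B_{t+1},\qquad B_t\to K_t,\qquad O^\alpha_t\to I^\alpha_t,\qquad O_t^{f(\beta,\gamma)}\to A_t^{\beta\gamma}\to O^\beta_{t+1}.$$
The bidirected edges are
$$R_t\leftrightarrow R_{t+n},\qquad E_t\leftrightarrow R_t\leftrightarrow K_t\leftrightarrow I^\alpha_t\leftrightarrow I^\beta_{t+1},\qquad O_t^\alpha\leftrightarrow B_t\leftrightarrow B_{t+1},\qquad A_t^{\beta\gamma}\leftrightarrow O^\gamma_{t+n},$$
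together with $E_t\leftrightarrow O^\alpha_t$ for every unmarked $\alpha$. The graph is acyclic and has latency $n$.

**The query.** For $1\le j\le n$, choose a modulus $m_j\le2^n$ and a residue $c_j$, and let $\eta^j$ be the sequence from Lemma 18. Put
$$t_j=n+g+j(n+1),\qquad e_j=t_j\bmod n,\qquad \xi_j(t)=\eta^j_{t_j-t}\quad(0\le t\le t_j).$$
The $e_j$ are distinct, and the intervals $J_j=\{t_j-n+1,\dots,t_j\}$ are disjoint and non-adjacent. Let
$$\mathbf Y=\{E_0,\dots,E_{n-1}\}\cup\bigcup_j\Big(\{R_{t_j},K_{t_j}\}\cup\{I_t^{\xi_j(t)}:t\in J_j\}\Big),$$
$$\mathbf X=\bigcup_j\Big(\{B_{t_j}\}\cup\{O_t^{\xi_j(t)}:t\in J_j\}\Big).$$
This query is $u\circ^gv$, where $|u|=n$ and neither $u$ nor $v$ depends on $g$. All parents of $\mathbf Y$ outside row $R$ lie in $\mathbf X$. So the components of $D$ are
$$S_j=\{E_{e_j},K_{t_j}\}\cup\{R_t:t\le t_j,\ t\equiv t_j\ (\mathrm{mod}\ n)\}\cup\{I_t^{\xi_j(t)}:t\in J_j\}.$$

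We claim that $S_j$ has an extension exactly when $\xi_j(e_j)$ is unmarked.

Let $F$ be an extension. All its vertices have directed paths to $S_j$. So $F$ ends at layer $t_j$, and $F\setminus S_j$ lies in the rows $B$, $O^\alpha$ and $A^{\beta\gamma}$. If $A_t^{\beta\gamma}\in F$, then $F$ contains its only child $O^\beta_{t+1}$ and its only bidirected neighbour $O^\gamma_{t+n}$. If $O_t^\alpha\in F$, then either $I_t^\alpha\in S_j$ or $F$ contains some $A_t^{\beta\gamma}$ with $f(\beta,\gamma)=\alpha$. By downward induction on $t$, it follows that $O^\alpha_t\in F$ implies $\alpha=\xi_j(t)$. A bidirected edge from $S_j$ to $F\setminus S_j$ must be $E_{e_j}\leftrightarrow O^\alpha_{e_j}$ with $\alpha$ unmarked. Hence $\xi_j(e_j)$ is unmarked.

Conversely, suppose this symbol is unmarked. Add to $S_j$ the vertices $B_t$ and $O_t^{\xi_j(t)}$ for $0\le t\le t_j$, and the vertices $A_t^{\xi_j(t+1)\,\xi_j(t+n)}$ for $0\le t\le t_j-n$. The result is an extension.

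By Lemmas 7 and 18,
$$u\circ^gv\text{ is identifiable}\iff\lfloor t_j/n\rfloor\equiv c_j\pmod{m_j}\ \text{ for all }j.\tag{4}$$

**A single outcome.** Add a row $T$ without bidirected edges, with $T_t\to T_{t+1}$ and with an edge into $T_t$ from every other vertex of layer $t$. Let $T_{t_n}$ be the only outcome. Treat every vertex up to layer $t_n$ that lies outside row $T$ and outside $\bigcup_jS_j$. The run now treats all rows except $R$ and $T$. The components of $D$ are the $S_j$ and singletons in row $T$. No vertex of row $T$ belongs to an extension, so the criterion in (4) applies to this query too. This version has $1093$ rows.

*Proof of Theorem 12.* Merge every $k=\lfloor w/1093\rfloor$ consecutive layers, and add isolated rows to reach width $w$. Since $n=kL$, the latency becomes $L$. A run of length $\tilde g$ in the new graph corresponds to $g=k\tilde g$.

For part 1, let $m_1,\dots,m_n$ be distinct primes in $(2^{n-1},2^n]$. They exist for large $n$ by the prime number theorem. Each $\tilde g$ satisfies (4) for exactly one vector $(c_1,\dots,c_n)$. Increasing $\tilde g$ by $L$ increases every $\lfloor t_j/n\rfloor$ by one, so by the Chinese remainder theorem every vector occurs. Hence some vector first occurs at
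$$\tilde g\ge\prod_jm_j-1\ge2^{n(n-1)}.$$

For part 2, join $E_t$ to $O^\alpha_t$ for marked instead of unmarked $\alpha$. Keep only $j=1$ in the unions defining $\mathbf X$ and $\mathbf Y$, with $m_1=2^n$. The other outcomes $E_t$ are now singleton components without parents, so they have no extensions. The query is therefore unidentifiable exactly when $\lfloor t_1/n\rfloor\equiv c_1\pmod{2^n}$, and the same counting applies.

For part 3, use (4) with $m_1=m$ and all other moduli equal to $1$. The identifiable values of $\tilde g$ form blocks of $L$ consecutive integers, with one block in every $Lm$ integers. ∎

## 5 Discussion

The two directions of Theorem 1 have different costs for a structural reason. An effect is unidentifiable as soon as one component of $D$ has an extension. To be identifiable, it must meet up to $N$ arithmetic conditions simultaneously, one for each long component, and each modulus can be exponential in $N$.

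We have not determined the constants in the exponents. Our lower bounds also use either outcomes on both sides of the run or a sustained treatment. They do not rule out smaller bounds for a run in a special position, such as the two positions considered by Jahn et al.

Finally, the results concern whether an effect is identifiable. Since the mechanisms may change over time, a shortened query need not have the same value or the same identifying formula as the original. It would be useful to know whether the formulas along a progression from Proposition 9 have a common finite description, and whether conditional effects obey the same bounds.
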